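# A Telescoping Proof of the Policy Gradient Theorem with Random Time Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the policy gradient theorem of Ribera Borrell, Richter and Schütte for random, policy-dependent runtimes. The mean contribution of each time step is the difference of two consecutive terms of a sequence that starts at the policy gradient and tends to zero. Adding these differences proves the trajectory and state-space formulas, for stochastic and deterministic policies at once. The proof needs no auxiliary lemma and keeps the original generality, including runtimes of infinite mean. Three examples show where other short derivations break down and why the hypotheses cannot be omitted.

## 1. Introduction

Policy gradient methods improve a policy with parameter $\theta$ by following the gradient of the expected return

$$
J(\theta)=\mathbb E\Big[\sum_{n=0}^{N} r(S_n,A_n)\Big]. \tag{1}
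$$

If an episode ends when a target is reached, the law of the runtime $N$ depends on $\theta$ too. Ribera Borrell et al. (2025, Propositions 2.6 and 2.9) show that the gradient is nevertheless the expected sum, up to time $N$, of the familiar one-step terms. For each type of policy they unroll an integral equation by induction and pass to a pointwise limit. They then assemble the multi-step transition kernels into a state-space density and translate the result back to trajectories.

Most of this work disappears if one averages before iterating. Let $V$ be the value function and consider the vectors

$$
d_n:=\mathbb E\big[\nabla_\theta V(S_n)\,\mathbf 1_{\{n\le N\}}\big].
$$

By the product rule, $d_n-d_{n+1}$ is the mean of the $n$-th term of the policy gradient formula. Moreover, $d_0=\nabla_\theta J$, and $d_n\to0$ because $\nabla_\theta V$ is bounded and episodes end. The theorem is therefore the identity

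$$
d_0=(d_0-d_1)+(d_1-d_2)+\cdots. \tag{2}
$$

This article makes the following contributions:

- We prove the four gradient formulas (trajectory and state-space, stochastic and deterministic) by the single argument (2). It uses no multi-step kernel, balance equation, stationary distribution or path density.
- We give a problem covered by the theorem for which the two other standard short derivations, by cancellation and by likelihood ratios, produce undefined expressions.
- We show that two conditions that enter only in the original proof, one explicitly and one tacitly, cannot be left out of the statement.

### 1.1. Related work

The differentiated Bellman equation, which is also our starting point, is taken from Sutton et al. (1999) for stochastic policies and from Silver et al. (2014) for deterministic ones. In the discounted case both works solve it by *unrolling*, that is, by substituting it into itself. Ribera Borrell et al. (2025) carry this out for random runtimes, and Todorov (2025) unrolls a similar recursion for first-exit problems. Finite undiscounted models are treated by Lee and Ryu (2025) through their transient transition matrices.

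The shortest earlier proofs that we know work by *cancellation*. The differentiated equation is integrated against a measure satisfying a balance equation, and the integral of $\nabla_\theta V$ is removed from both sides. See Sutton et al. (1999) and Marbach and Tsitsiklis (2001) for average rewards, and Ciosek and Whiteson (2020) for discounted ones. From the last work we borrow the joint treatment of both types of policy. For countable spaces and finite mean runtimes, Bojun (2020) obtains a stationary distribution by restarting episodes. The *likelihood ratio* method (Glynn, 1990; Williams, 1992) instead differentiates the density of a whole trajectory.

Closest to our computation is that of Tosatto et al. (2022). They unroll along discounted trajectories and record a finite-step identity, of which (10) below is a random-time analog. Telescoping the expectations of a function along a Markov chain is itself classical. It underlies Dynkin's formula (Meyn and Tweedie, 2009) and the performance difference lemma (Kakade and Langford, 2002), where it is applied to $V$. We claim neither this device nor the formulas as new. Our contribution is to apply the device directly to $\nabla_\theta V$, so that the full random-time theorem follows without intermediate results.

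### 1.2. Outline of the article

Section 2 introduces the setting, states the theorem and compares the available proofs. Section 3 contains the examples, and Section 4 concludes. Appendix A matches our hypotheses with the original ones, and Appendix B gives the complete proofs.

## 2. Policy gradients with random time horizons

Let $\mathcal S$ and $\mathcal A$ be measurable state and action spaces with $\sigma$-finite reference measures $\mathrm ds$ and $\mathrm da$, for instance Lebesgue or counting measure. The initial state has law $\rho_0$. In state $s$, the action is either drawn from a density $\pi_\theta(s,\cdot)$ (a *stochastic policy*) or set to a vector $\mu_\theta(s)$ (a *deterministic policy*). The reward is $r(s,a)$.

The transition kernel $p(\mathrm ds'\mid s,a)$ has mass at most one on $\mathcal S$. With the remaining probability the process moves to an extra state $\dagger$ and stays there. The runtime $N$ is the last time spent in $\mathcal S$, so that

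$$
\{N\ge n\}=\{S_n\in\mathcal S\}.
$$

**All rewards, value functions and gradient terms are set to zero at $\dagger$.** Hence sums up to $N$ may be written as sums over all $n\ge0$.

The first hitting time of a set $\mathcal T$ is obtained by giving $p(\cdot\mid s,a)$ mass zero for $s\in\mathcal T$ and mass one otherwise. Constant mass $\gamma<1$ gives geometric runtimes, and adding a clock to the state gives deterministic ones.

### 2.1. Trajectory and state-space averages

A quantity can be summed along a trajectory or averaged over the visited states. For the latter, define for $\Lambda\subset\mathcal S$

$$
\eta(\Lambda):=\sum_{n\ge0}\mathbb P(S_n\in\Lambda),\qquad\text{so that}\qquad \eta(\mathcal S)=\sum_{n\ge0}\mathbb P(N\ge n)=\mathbb E[N+1]. \tag{3}
$$

The state-space distribution $\rho:=\eta/\mathbb E[N+1]$ is defined exactly when $\mathbb E[N]<\infty$.

### 2.2. The policy gradient theorem

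Let $V(s)$ and $Q(s,a)$ be the expected returns when starting from $s$ and from $(s,a)$. We take the returns defining $J$, $V$ and $Q$ to be integrable for parameters near the given $\theta$, and we write $\nabla$ for $\nabla_\theta$. Conditioning on the first step gives the Bellman equations

$$
\begin{gathered}
J=\int_{\mathcal S}V\,\mathrm d\rho_0,\qquad V(s)=\int_{\mathcal A}\pi_\theta(s,a)\,Q(s,a)\,\mathrm da,\\
Q(s,a)=r(s,a)+\int_{\mathcal S}V(s')\,p(\mathrm ds'\mid s,a).
\end{gathered} \tag{4}
$$

For deterministic policies we suppose, as in the original work, that the kernel has a density $p(s',s,a)$. The equation for $V$ then reads

$$
V(s)=r(s,\mu_\theta(s))+\int_{\mathcal S}V(s')\,p(s',s,\mu_\theta(s))\,\mathrm ds'. \tag{5}
$$

We use the assumptions of the original proof (see Appendix A).

- **(A1)** At the given $\theta$, we have $\mathbb P(N<\infty)=1$ and $L:=\sup_s\|\nabla V(s)\|<\infty$.
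- **(A2)** The policy and the value functions are differentiable in $\theta$, and the Bellman equations may be differentiated under the integral sign. For deterministic policies this includes differentiating $r$, $p$ and the equation for $Q$ in $a$.

The one-step gradient term is

$$
g(s,a):=\begin{cases}\nabla\log\pi_\theta(s,a)\;Q(s,a)&\text{for a stochastic policy},\\[2pt] \nabla\mu_\theta(s)^{\top}\,\nabla_aQ(s,a)&\text{for a deterministic policy}.\end{cases} \tag{6}
$$

We write $\bar g(s)$ for its average over the action, that is, $\mathbb E_{a\sim\pi_\theta(s,\cdot)}[g(s,a)]$ or $g(s,\mu_\theta(s))$, respectively. The next statement is proved in Appendix B.

**Proposition 2.1** (Policy gradient; Ribera Borrell et al., 2025). *Assume (A1) and (A2). For both types of policy,*

$$
\nabla J=\sum_{n\ge0}\mathbb E\big[\bar g(S_n)\big]. \tag{7}
$$

*If $\mathbb E\sum_{n=0}^N\|g(S_n,A_n)\|<\infty$, this gives the trajectory formula*

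$$
\nabla J=\mathbb E\Big[\sum_{n=0}^N g(S_n,A_n)\Big]. \tag{8}
$$

*Whenever $\rho$ is defined, it gives the state-space formula*

$$
\nabla J=\mathbb E[N+1]\;\mathbb E_{s\sim\rho}\big[\bar g(s)\big]. \tag{9}
$$

Rewards may be unbounded and of either sign. Neither (7) nor (8) requires a moment of $N$.

**Remark 2.2** (Exact remainder). The partial sums of (2) show that

$$
\nabla J-\sum_{n<\ell}\mathbb E\big[\bar g(S_n)\big]=d_\ell,\qquad \|d_\ell\|\le L\,\mathbb P(N\ge\ell). \tag{10}
$$

The law of $N$ enters the proof of (7) only through this tail bound and is never differentiated. Its dependence on the policy is already contained in $V$, which is why it produces no additional term.

**Remark 2.3** (Comparison of the proofs). All derivations below use the product rule and Fubini's theorem. They differ in what else they need.

| Method | Further steps | Reaches Proposition 2.1 as it stands? |
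|---|---|---|
| Unrolling | Induction on integral equations, composition of multi-step kernels, tail bound, integration of the limit against $\rho_0$, return from states to trajectories | Yes |
| Cancellation | Balance equation or stationary distribution, subtraction of $\int\nabla V\,\mathrm d\eta$ | No (Section 3.1) |
| Likelihood ratio | Differentiation under an integral over paths of all lengths, removal of past rewards, conditioning of future rewards | No (Section 3.1) |
| This article | The series (2), tail bound | Yes |

Since (7) involves only the mean of each term, the other estimators of the original work follow from it directly. Write $G_n:=\sum_{m=n}^N r(S_m,A_m)$.

**Corollary 2.4** (Other estimators). *Assume (A1) and (A2). For each of the following choices of $X_n$, we have $\nabla J=\mathbb E\sum_{n=0}^N X_n$ provided that $\mathbb E\sum_{n=0}^N\|X_n\|<\infty$.*

1. *For a stochastic policy such that $\int\pi_\theta(s,a)\,\mathrm da=1$ may be differentiated under the integral sign, take $X_n=\nabla\log\pi_\theta(S_n,A_n)\,Y_n$. Here $Y_n$ is $G_n$, or $G_0$, or $Q(S_n,A_n)-b(S_n)$ with a baseline $b$.*
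2. *For a deterministic policy, take*
$$
X_n=\nabla\mu_\theta(S_n)^\top\Big(\nabla_ar(S_n,a)+V(S_{n+1})\,\nabla_a\log p(S_{n+1},S_n,a)\Big)\Big|_{a=A_n},
$$
*where the second summand is zero for $n=N$.*

## 3. Examples

We describe the examples with countably many states and evaluate gradients at $\theta=0\in\mathbb R$. To place them in the original continuous setting, replace each discrete state or action by a unit interval carrying the uniform distribution. None of the computations change.

### 3.1. A heavy-tailed countdown

Let $\mathcal S=\{0,1,2,\dots\}$ and $\mathcal T=\{0\}$, and let the state decrease by one in each step, so that $N=S_0$. Choose $\mathbb P(S_0=k)\propto(k+1)^{-3/2}$, which gives $\mathbb E\sqrt N=\infty$. Actions have law $\mathcal N(\theta,1)$, and $r(s,a)=a\,\mathbf 1_{\{s=0\}}$.

Then $V\equiv\theta$, and (A1) and (A2) hold with $L=1$. At $\theta=0$ we have $g(s,a)=a^2\,\mathbf 1_{\{s=0\}}$. Thus (8) applies and correctly gives $\nabla J=\mathbb E[A_N^2]=1$.

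Cancellation would require subtracting $\int\nabla V\,\mathrm d\eta=\mathbb E[N+1]=\infty$. The likelihood ratio method leads to the expectation of $A_N\sum_{n\le N}A_n$, which is not integrable because

$$
\mathbb E\Big|A_N\sum_{n<N}A_n\Big|=\big(\mathbb E|A_0|\big)^2\,\mathbb E\sqrt N=\infty .
$$

### 3.2. An unbounded value gradient

Start at $0$. From state $k$, move with equal probability to $k+1$ or to a terminal state $t$. At $t$ the reward is zero and the policy does not depend on $\theta$. At $k$, let $r(k,a)=a$ and draw the action from $\mathcal N(m_k(\theta),1)$, where

$$
m_k(\theta)=\sin(2^k\theta)-\tfrac12\sin(2^{k+1}\theta).
$$

Then $\mathbb E[N]=2$ and $V(k)=\sum_{j\ge0}2^{-j}m_{k+j}(\theta)=\sin(2^k\theta)$. Assumption (A2) holds, and $\nabla J=1$ at $\theta=0$. However, $m_k'(0)=0$ for every $k$, so $g\equiv0$ and (7)–(9) all fail. Hence the bound on $\nabla V$ cannot simply be dropped. Here $d_n=1$ for every $n$.

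### 3.3. A doubling strategy

This example adapts the classical counterexample to optional stopping. Take the same states and start at $0$. In state $k$, the action *go* leads to $k+1$ and the action *stop* leads to $t$. The reward is one at $t$ and zero elsewhere. The policy at $t$ does not depend on $\theta$, and

$$
\pi_\theta(k,\textit{stop})=\tfrac12+\tfrac14\sin(2^{k+1}\theta).
$$

For every $\theta$ we have $\mathbb E[N]\le4$ and $J=V=Q=1$. So (A1) and (A2) hold with $L=0$, and $\nabla J=0$.

At $\theta=0$, we find $g(k,\textit{stop})=2^k$ and $g(k,\textit{go})=-2^k$. If *stop* is chosen in state $K$, then

$$
\sum_{n=0}^N g(S_n,A_n)=2^K-\sum_{k<K}2^k=1 .
$$

The right-hand side of (8) therefore exists and equals $1\neq\nabla J$. Hence the integrability condition for (8) cannot be omitted. Formulas (7) and (9) remain correct, since $\bar g\equiv0$.

## 4. Conclusion and outlook

After one application of the product rule, the policy gradient theorem with random runtimes is a telescoping series of vectors. Its trajectory and state-space forms are two ways of writing the sum. The bound on $\nabla V$ serves only to ensure integrability and $d_n\to0$. For problems with unbounded value gradients, a natural next step is to verify these two properties from drift conditions on the dynamics.

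## References

Bojun, H. Steady state analysis of episodic reinforcement learning. *NeurIPS*, 2020. arXiv:2011.06631.

Ciosek, K. and Whiteson, S. Expected policy gradients for reinforcement learning. *Journal of Machine Learning Research* 21, 2020. arXiv:1801.03326.

Glynn, P. W. Likelihood ratio gradient estimation for stochastic systems. *Communications of the ACM* 33(10), 1990.

Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

Lee, J. and Ryu, E. K. Why policy gradient algorithms work for undiscounted total-reward MDPs. arXiv:2510.18340, 2025.

Marbach, P. and Tsitsiklis, J. N. Simulation-based optimization of Markov reward processes. *IEEE Transactions on Automatic Control* 46(2), 2001.

Meyn, S. and Tweedie, R. L. *Markov Chains and Stochastic Stability*, 2nd edition. Cambridge University Press, 2009.

Ribera Borrell, E., Richter, L., and Schütte, C. Reinforcement learning with random time horizons. *ICML*, 2025. arXiv:2506.00962.

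Silver, D., Lever, G., Heess, N., Degris, T., Wierstra, D., and Riedmiller, M. Deterministic policy gradient algorithms. *ICML*, 2014.

Sutton, R. S., McAllester, D., Singh, S., and Mansour, Y. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 1999.

Todorov, E. Dynamical system optimization. arXiv:2506.08340, 2025.

Tosatto, S., Patterson, A., White, M., and Mahmood, A. R. A temporal-difference approach to policy gradient estimation. *ICML*, 2022. arXiv:2202.02396.

Williams, R. J. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8, 1992.

## A. Notation and assumptions

The expression $\nabla V(S_n)$ means the function $\nabla V$ evaluated at $S_n$, and $\nabla\mu_\theta$ is a Jacobian. We set $\nabla\log\pi_\theta=0$ where $\pi_\theta=0$. A nonnegative differentiable function has zero gradient at its zeros, so $\nabla\pi_\theta=\pi_\theta\nabla\log\pi_\theta$ everywhere. The same convention applies to $\nabla_a\log p$.

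Each of our hypotheses is also used by Ribera Borrell et al. (2025):

- Almost sure finiteness of $N$ is their standing assumption. The bound on $\nabla V$ opens the proof of their Proposition 2.6, and their Proposition 2.9 is proved analogously.
- The differentiations in (A2) are those performed in the base cases of their two unrolling lemmas and in passing from $\nabla V$ to $\nabla J$. Each concerns the initial law or a single step.
- The integrability condition for (8) justifies the exchange of sum and expectation that they make when applying their Proposition 2.4 with $g$ as the reward. We use it for this exchange only.
- The condition $\mathbb E[N]<\infty$ for (9) is needed to define their state-space density. As in their notation, the expectation in (9) is taken first over the action and then over the state.

## B. Proofs

**Proof of Proposition 2.1.** By (A2), the product rule applied to (4) or (5) gives, respectively,

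$$
\begin{aligned}
\nabla V(s)&=\int\nabla\pi_\theta(s,a)\,Q(s,a)\,\mathrm da+\int\pi_\theta(s,a)\int\nabla V(s')\,p(\mathrm ds'\mid s,a)\,\mathrm da,\\
\nabla V(s)&=\nabla\mu_\theta(s)^\top\Big(\nabla_ar(s,a)+\int V(s')\,\nabla_ap(s',s,a)\,\mathrm ds'\Big)+\int\nabla V(s')\,p(s',s,a)\,\mathrm ds'.
\end{aligned}
$$

In the second line $a=\mu_\theta(s)$, and the bracket is $\nabla_aQ(s,a)$. Both lines therefore say that

$$
\bar g(s)=\nabla V(s)-\mathbb E\big[\nabla V(S_1)\mid S_0=s\big].
$$

This also holds at $\dagger$, and it shows that $\|\bar g\|\le2L$.

Put $d_n=\mathbb E[\nabla V(S_n)]$. Averaging the last identity over the law of $S_n$ gives $\mathbb E[\bar g(S_n)]=d_n-d_{n+1}$. We have $d_0=\nabla J$ by (A2), and $\|d_n\|\le L\,\mathbb P(N\ge n)\to0$ by (A1). Hence

$$
\sum_{n\ge0}\mathbb E[\bar g(S_n)]=\sum_{n\ge0}(d_n-d_{n+1})=\nabla J,
$$

which is (7).

Under the integrability condition for (8), we have $\mathbb E[\bar g(S_n)]=\mathbb E[g(S_n,A_n)]$, and Fubini's theorem moves the sum inside the expectation. If $\mathbb E[N]<\infty$, the bounded function $\bar g$ is $\eta$-integrable, and by (3) the sum equals $\int\bar g\,\mathrm d\eta=\mathbb E[N+1]\int\bar g\,\mathrm d\rho$. This is (9). $\square$

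**Proof of Corollary 2.4.** Set $X_n=0$ for $n>N$. By (7) and Fubini's theorem, it suffices to show that $\mathbb E[X_n]=\mathbb E[\bar g(S_n)]$.

In the first case, let $H_n=(S_0,A_0,\dots,S_n)$. On $\{n\le N\}$, the Markov property shows that the conditional mean of $Y_n$ given $(H_n,A_n)$ is $Q(S_n,A_n)+c(H_n)$. Here $c(H_n)$ is $0$, $\sum_{m<n}r(S_m,A_m)$ or $-b(S_n)$, respectively. Since $\int\nabla\pi_\theta(s,a)\,\mathrm da=0$, we obtain on this event

$$
\mathbb E[X_n\mid H_n]=\int\nabla\pi_\theta(S_n,a)\,\big(Q(S_n,a)+c(H_n)\big)\,\mathrm da=\bar g(S_n).
$$

In the second case, the identity $p\,\nabla_a\log p=\nabla_ap$ gives, for $s\in\mathcal S$ and $a=\mu_\theta(s)$,

$$
\mathbb E[X_n\mid S_n=s]=\nabla\mu_\theta(s)^\top\Big(\nabla_ar(s,a)+\int V(s')\,\nabla_ap(s',s,a)\,\mathrm ds'\Big)=\bar g(s).\qquad\square
$$
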